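# Fair Rounding in the Paired Assignment Problem Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In the paired assignment problem a task is completed only when two agents work on it, and the basic solutions of the LP-relaxation are half-integral. We ask whether an optimal basic solution can be realized by a lottery that completes each task with probability equal to its LP-value. When every task has at most two eligible agents, a simple graph test gives the answer. We prove that with at most three eligible agents per task the question encodes the feasibility of any linear program, with a linear increase in size, and is P-complete. A shortest schedule realizing the solution can have exponentially many rounds. We also prove that every rational packing polytope is, up to scaling, a slice of the convex hull of the completable task sets of some instance. In the worst case the facets of this hull need coefficients of size $2^{\Theta(n)}$, where $n$ is the number of agents and tasks.

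**Keywords:** Matching Problems, Half-Integral Solutions, Lotteries, Linear Programming, Facets

## 1. Introduction

### 1.1. Problem Definition

An instance of the paired assignment problem [1] is a bipartite graph $G$ between a set $\mathcal P$ of agents and a set $\mathcal J$ of tasks. We write $N(j)$ for the set of agents eligible for task $j$, and $n=|\mathcal P|+|\mathcal J|$. An **assignment** selects some tasks to be completed and gives each of them exactly two eligible agents, using no agent twice. The other tasks receive no agents. The problem asks for an assignment that completes as many tasks as possible.

Its linear programming relaxation (LP) is

$$\max \sum_{j\in\mathcal J} y_j \tag{1}$$

$$\text{s.t.}\quad \sum_{j:\,p\in N(j)} x_{pj}\le 1 \qquad (p\in\mathcal P), \tag{2}$$

$$\sum_{p\in N(j)} x_{pj}\ge 2y_j \qquad (j\in\mathcal J), \tag{3}$$

$$0\le x_{pj}\le 1,\qquad 0\le y_j\le 1. \tag{4}$$

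Melkonian [1] proved that in a basic solution $x$ is integral and each $y_j$ is $0$, $\frac12$ or $1$. A task with $y_j=\frac12$ is called **incomplete**. His algorithm moves agents so that some incomplete tasks are completed and others are abandoned. We ask whether the rounding can be done so that each task gets, on average, exactly its LP-value.

**Definition 1** A **lottery** is a probability distribution on assignments. It is **fair** for a vector $y$ if it completes each task $j$ with probability $y_j$. A **rota** of length $r$ is a list of $r$ assignments, with repetitions allowed. It is fair for $y$ if each task $j$ is completed in exactly $ry_j$ of them.

The vectors that have a fair lottery form the **completion polytope** $Q(G)$. It is the convex hull of the incidence vectors of the task sets that can be completed together.

The **fair rounding problem** is the following: given $G$ and an optimal basic solution $(x,y)$ of (LP), decide whether $y\in Q(G)$.

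### 1.2. Applications

Suppose a laboratory has several experiments, each needing two qualified technicians, and cannot run them all at once. Repeating one optimal assignment every day would exclude some experiments permanently. The value $y_j=\frac12$ suggests running experiment $j$ on half of the days, and a fair rota is a schedule that does so.

If the decision is made only once, for example when choosing which student projects to open, a fair lottery plays the same role. In both settings fairness for an optimal solution of (LP) loses no efficiency. The average number of completed tasks equals the upper bound given by (LP), so every assignment that is used is optimal.

### 1.3. Literature Review

Paired assignment is a parity problem for a transversal matroid. Such problems reduce to nonbipartite matching, also with weights [2]. It is also a polynomially solvable case of matching with lower quotas [3]. Bérczi and Schwarcz [4] proved hardness results for partitioning a matroid into parity bases, an integer question related to rotas of length two.

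For one-to-one assignments, the theorems of Birkhoff and Kőnig turn every fractional solution into a lottery and every half-integral solution into two rounds [5]. Budish, Che, Kojima and Milgrom [6] extend the lottery statement to two laminar families of constraints.

Several special linear programs are known to be as hard as general ones. Examples are two-commodity flows [7], three-way transportation problems [8], and relaxations of various NP-hard problems [9]. We borrow from these papers the encoding of integer coefficients by repeated doubling (Lemma 5). Their polyhedra have fractional vertices and NP-hard integer versions. In contrast, $Q(G)$ is a 0/1 polytope over which one can optimize with a matching algorithm.

The closest earlier result on facets that we know is due to Cunningham and Green-Krótki [10]. For every $t$ they found a facet of the dominant of a perfect matching polytope whose coefficients include $1,\dots,t$. Nägele, Nöbel and Zenklusen [11] recently proved linear lower bounds on facet coefficients for another polynomially solvable problem, odd-red bipartite perfect matching. Lee, Sviridenko and Vondrák [12] showed that natural relaxations of linear matroid parity can need many rounds of strengthening. We are not aware of earlier work on the fair rounding problem.

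### 1.4. Our Results

Call an instance **sparse** if every task has two or three eligible agents and every agent is eligible for at most four tasks.

1. Fair rounding is P-complete. Feasibility of a linear system with $L$ bits of data reduces to a sparse instance with $n=O(L)$. This holds even when every task is incomplete and (LP) has no integrality gap (Theorem 2).
2. Every set $\Sigma$ of positive integers that is closed under addition arises from a sparse instance: for a suitable optimal basic solution, the fair rotas have exactly the lengths $2k$ with $k\in\Sigma$. The shortest fair rota can have length $2^{\Omega(n)}$ (Theorem 3).
3. Every rational packing polytope is, up to scaling, obtained from $Q(G)$ for a sparse $G$ by fixing some coordinates at $\frac12$ (Theorem 4).
4. Every positive integer vector is proportional to part of a facet normal of some $Q(G)$, with $n$ linear in the bit length of the vector. The worst-case facet coefficient is $2^{\Theta(n)}$ (Theorem 5). The construction also gives arbitrary coefficient ratios, including exponential ones, for perfect matching dominants, which strengthens [10] (Corollary 1).

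The bound of three eligible agents cannot be lowered. With two, a fair rota of length two exists whenever a fair lottery does, and $Q(G)$ is an ordinary matching polytope.

### 1.5. Outline of Paper

Section 2 recalls the connection with nonbipartite matching and treats tasks with two eligible agents. Section 3 gives the main construction, which converts linear equations into tasks. Section 4 applies it to lotteries and rotas, and Section 5 to the completion polytope. Section 6 lists open questions.

## 2. Connection with Nonbipartite Matching

A task with two eligible agents can be viewed as an edge joining them. If all tasks are of this kind, assignments are matchings. The facets of $Q(G)$ then have coefficients in $\{0,\pm1\}$ by Edmonds' theorem [13].

For example, let the tasks form a cycle. Sending each agent to the next task around the cycle gives an optimal basic solution in which every task is incomplete. It can be rounded fairly exactly when the cycle is even. The general case is just as simple.

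**Proposition 1** *Suppose every task has at most two eligible agents, and let $y\in\{0,\frac12,1\}^{\mathcal J}$. A fair lottery for $y$ exists if and only if*

- *every task with $y_j>0$ has two eligible agents;*
- *$\sum_{j:\,p\in N(j)}y_j\le1$ for every agent $p$;*
- *the incomplete tasks contain no odd cycle.*

*In that case there is a fair rota of length two.*

**Proof:** The first two conditions are clearly necessary. The third is necessary because a matching contains fewer than half of the edges of an odd cycle. Conversely, under these conditions the edges with $y_j>0$ form disjoint paths and even cycles, and each edge with $y_j=1$ is a component by itself. Use the latter edges in both rounds and alternate the others. $\square$

For general instances we use the following standard reduction (compare [2]). Replace each task $j$ by two adjacent vertices $j',j''$, both joined to all of $N(j)$. Take two copies of the resulting graph and join each agent to its own copy. Call this graph $H(G)$, and let $e_j$ be the edge $j'j''$ in the first copy.

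**Lemma 1** *$Q(G)$ is the image of the perfect matching polytope of $H(G)$ under the map $w\mapsto y$ given by $y_j=1-w(e_j)$.*

**Proof:** A perfect matching that avoids $e_j$ matches $j'$ and $j''$ to two agents of $N(j)$. So it defines an assignment that completes exactly the tasks whose edges $e_j$ it avoids. Conversely, use a given assignment in both copies. Add $j'j''$ in both copies for every task that is not completed, and match each idle agent to its copy. $\square$

## 3. Encoding Linear Equations by Tasks

**Definition 2** A **literal** is an expression $\theta$ or $1-\theta$, where $\theta$ is a variable with range $[0,1]$. A **triple system** $\Phi$ is a nonempty list of equations

$$\ell_1+\ell_2+\ell_3=1,$$

where $\ell_1,\ell_2,\ell_3$ are literals, not necessarily distinct. Each position in an equation is an **occurrence** of its variable. Every variable is assumed to occur at least once.

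### 3.1. The Construction

Let $\Phi$ have $m$ equations. Let $D$ be a set of variables, called **outputs**, each of which occurs exactly once. The set $D$ will be nonempty only in the applications of Section 5. We build an instance $G(\Phi,D)$ from three kinds of parts.

**Equations.** For each equation $e$, create two **helper** agents $h_e,\bar h_e$, a **spare** agent $f_e$, and a task $F_e$ with

$$N(F_e)=\{h_e,f_e\}.$$

**Cells.** Let $s$ be an occurrence of a variable $\theta$ in equation $e$. Put $(h_s^+,h_s^-)=(h_e,\bar h_e)$ if the literal is $\theta$, and $(h_s^+,h_s^-)=(\bar h_e,h_e)$ if it is $1-\theta$. The **cell** $s$ consists of three new agents $c_s,u_s^+,u_s^-$ and three tasks $X_s,T_s^+,T_s^-$, where

$$N(X_s)=\{u_s^+,u_s^-\},\qquad N(T_s^+)=\{c_s,u_s^+,h_s^+\},\qquad N(T_s^-)=\{c_s,u_s^-,h_s^-\}.$$

**Links.** Order the occurrences of each variable cyclically. Let $s'$ be the successor of $s$, with $s'=s$ if the variable occurs once. For every occurrence $s$, create a spare agent $f_s$ and a **link** task $L_s$, where

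$$N(L_s)=\begin{cases}\{f_s,u_s^+,u_{s'}^-\}&\text{if the variable is not an output,}\\ \{f_s,u_s^+\}&\text{if it is an output.}\end{cases}$$

Links of the second kind are the **output tasks**.

The instance has $15m$ agents, of which $4m$ are spare, and $13m$ tasks. It is sparse: each $h_e$ is eligible for four tasks, each spare agent for one, and every other agent for at most three.

### 3.2. From a Lottery to a Solution

Fix a lottery that completes every task other than the output tasks with probability $\frac12$. For each sign $\sigma\in\{+,-\}$, define

$$b_s^\sigma=\Pr(h_s^\sigma\text{ is assigned to }T_s^\sigma),\qquad l_s^\sigma=\Pr(u_s^\sigma\text{ is assigned to a link}).$$

Thus $b_s^\sigma$ measures how often the cell borrows an agent on side $\sigma$, and $l_s^\sigma$ how often it lends one.

**Lemma 2** *Every cell satisfies*

$$b_s^++b_s^-\ge\tfrac12,\qquad l_s^+\le b_s^+,\qquad l_s^-\le b_s^-. \tag{5}$$

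**Proof:** The cell has three agents, so at most one of its tasks can be staffed entirely from inside the cell. For $X_s,T_s^+,T_s^-$ these events have probabilities $\frac12$, $\frac12-b_s^+$ and $\frac12-b_s^-$. Their sum is at most $1$, which gives the first inequality.

Agent $u_s^\sigma$ works on $X_s$ with probability $\frac12$, and on $T_s^\sigma$ with probability at least $\frac12-b_s^\sigma$. This leaves probability at most $b_s^\sigma$ for a link. $\square$

**Lemma 3** *There is a solution of $\Phi$ in which $\theta=2b_s^+$ for every variable $\theta$ and every occurrence $s$ of $\theta$. If $\theta$ is an output, its output task is completed with probability at most $\theta/2$.*

**Proof:** Consider the six numbers $b_s^\sigma$ from the three cells of an equation $e$. Three of them refer to $h_e$. Since $h_e$ works on $F_e$ with probability $\frac12$, these three sum to at most $\frac12$. The other three refer to $\bar h_e$ and sum to at most $1$. By (5), the six numbers sum to at least $\frac32$.

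All these bounds must therefore be tight. So

$$b_s^++b_s^-=\tfrac12 \tag{6}$$

for every cell, and the three numbers referring to $h_e$ sum to exactly $\frac12$.

Next let $s$ be an occurrence of a variable that is not an output. Whenever $L_s$ is completed, it uses at least one of $u_s^+$ and $u_{s'}^-$. By (5) and (6),

$$\tfrac12\le l_s^++l_{s'}^-\le b_s^++b_{s'}^-=\tfrac12+b_s^+-b_{s'}^+.$$

Hence $b_{s'}^+\le b_s^+$. The order is cyclic, so $b_s^+$ is the same for all occurrences of the variable. This is also true of an output, which occurs only once.

We can thus define $\theta=2b_s^+$. By (6), $\theta\in[0,1]$ and $1-\theta=2b_s^-$. In each cell of $e$, the number referring to $h_e$ is now half the value of the literal. These three numbers sum to $\frac12$, so equation $e$ holds.

Finally, an output task $L_s$ is completed with probability $l_s^+\le b_s^+=\theta/2$. $\square$

### 3.3. From a Solution to a Lottery

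**Lemma 4** *For every solution of $\Phi$ there is a lottery in $G(\Phi,D)$ such that*

- *the output task of each output $\theta$ is completed with probability $\theta/2$;*
- *every other task is completed with probability $\frac12$;*
- *each spare agent works exactly when its task is completed.*

*If all values in the solution are multiples of $1/k$, the lottery can be taken to be the uniform distribution on a rota of length $2k$.*

**Proof:** We give a cell with variable $\theta$ four possible states. The subscript $s$ is omitted in the table.

| State | Completed tasks and their agents | Resource | Weight |
|---|---|---|---|
| borrow $+$ | $X$ by $u^+,u^-$; $T^+$ by $c,h^+$ | $h^+$ | $\theta/2$ |
| borrow $-$ | $X$ by $u^+,u^-$; $T^-$ by $c,h^-$ | $h^-$ | $(1-\theta)/2$ |
| lend $+$ | $T^-$ by $c,u^-$; the link of $u^+$ by $u^+$ and its spare agent | the link of $u^+$ | $\theta/2$ |
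| lend $-$ | $T^+$ by $c,u^+$; the link of $u^-$ by $u^-$ and its spare agent | the link of $u^-$ | $(1-\theta)/2$ |

In the cell of an output, $u^-$ belongs to no link. There the last state completes only $T^+$, and we give it a dummy resource of its own.

Form a bipartite multigraph with the cells and the tasks $F_e$ on one side and the resources on the other. Each state is an edge from its cell to its resource, with the weight shown. In addition, join $F_e$ to $h_e$ by an edge of weight $\frac12$, which stands for completing $F_e$.

A matching in this multigraph defines an assignment. Indeed, each cell takes at most one state, and each helper and each link is claimed at most once.

The total weights at the nodes are as follows:

- $1$ at a cell, and $\frac12$ at $F_e$;
- $\frac12+\frac12(\ell_1+\ell_2+\ell_3)=1$ at $h_e$;
- $\frac12(3-\ell_1-\ell_2-\ell_3)=1$ at $\bar h_e$;
- $\theta/2+(1-\theta)/2=\frac12$ at a link that is not an output task;
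- $\theta/2$ at an output task, and $(1-\theta)/2$ at a dummy resource.

Nonnegative weights on a bipartite multigraph with all node totals at most $1$ are a convex combination of matchings [5]. This gives a lottery in which each edge is chosen with probability equal to its weight.

Each of $X,T^+,T^-$ is completed in two states, of weights $\theta/2$ and $(1-\theta)/2$, and so has probability $\frac12$. The probabilities of the remaining tasks are their node totals. The statement about spare agents holds by construction.

If all values are multiples of $1/k$, replace each edge of weight $w$ by $2kw$ parallel edges. The maximum degree is then $2k$. By Kőnig's edge-coloring theorem [5], the edges split into $2k$ matchings, and these form the rota. $\square$

### 3.4. Making the Half-Integral Solution Optimal and Basic

Take two disjoint copies of $G(\Phi,\emptyset)$. For each spare agent, add a **bridge** task whose eligible agents are its two copies. The resulting instance $G^*(\Phi)$ is sparse, with $30m$ agents and $26m+4m=30m$ tasks.

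**Theorem 1** *For every triple system $\Phi$, the instance $G^*(\Phi)$ has the following properties.*

1. *(LP) has an optimal basic solution $(x,y)$ in which every task is incomplete.*
2. *Some assignment attains the optimal value of (LP).*
3. *A fair lottery for $y$ exists if and only if $\Phi$ has a solution.*
4. *A fair rota for $y$ of length $2k$ exists if and only if $\Phi$ has a solution whose values are all multiples of $1/k$.*

**Proof:** *Part 1.* We match agents to tasks bijectively, using two patterns for a cell.

- To *close* cell $s$, send $u_s^+$ to $T_s^+$, $u_s^-$ to $X_s$, and $c_s$ to $T_s^-$.
- To *open* cell $s$ with a helper $h$, send $u_s^+$ to $L_s$ and $u_s^-$ to $X_s$. Send $h$ to the task $T_s^\sigma$ for which it is eligible, and $c_s$ to the other one.

Number the cells of each equation $e$ by $1,2,3$. In the first copy, send $h_e$ to $F_e$, open cell 1 with $\bar h_e$, and close cells 2 and 3. In the second copy, close cell 1, open cell 2 with $h_e$, and open cell 3 with $\bar h_e$.

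Each task $F_e$ or $L_s$ has now received an agent in exactly one of the two copies. In that copy, send its spare agent to the bridge. In the other copy, send its spare agent to the task itself.

Let $x$ be this bijection and put $y_j=\frac12$ for all $j$. This is a feasible solution of value $15m$. It is optimal because (2) and (3) imply $\sum_jy_j\le|\mathcal P|/2=15m$. It is basic because every $x_{pj}$ is at a bound and the tight constraints (3) then determine $y$.

*Part 2.* Make the same choices in both copies. For each equation $e$, complete $F_e$, put cell 1 in the borrowing state that uses $\bar h_e$, and put cells 2 and 3 in the state lend $+$. The only idle agents are the two copies of the spare agent of the link $L_s$ of each cell 1. They complete their bridges. All agents now work, so $15m$ tasks are completed.

*Parts 3 and 4.* Restrict a fair lottery to the first copy. Lemma 3 gives a solution of $\Phi$. For a rota of length $2k$, every $b_s^+$ is a multiple of $1/(2k)$, so all values in this solution are multiples of $1/k$.

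Conversely, take the lottery or rota of Lemma 4 and use the same assignment in both copies. The two copies of a spare agent are idle together with probability $\frac12$. Complete their bridge whenever this happens. $\square$

**Example.** The single equation $\theta+\theta+\theta=1$ gives an instance with 30 agents and 30 tasks. Every task can be completed in exactly half of the rounds if and only if the number of rounds is a multiple of six.

## 4. Complexity of Fair Rounding

### 4.1. Arithmetic in Triple Systems

From now on every triple system contains a variable $o$ and the equation $o+(1-o)+o=1$, which forces $o=0$. We can then impose three kinds of relations:

- $\gamma=\alpha+\beta$, by the equation $\alpha+\beta+(1-\gamma)=1$;
- $\gamma=\alpha$, by the equation $\alpha+o+(1-\gamma)=1$;
- $\alpha=1$, by the equation $\alpha+o+o=1$.

The **bit length** of a collection of integers is the total number of binary digits in the absolute values of its nonzero members.

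**Lemma 5** *Let $f=\sum_i a_i\theta_i$ have nonnegative integer coefficients of bit length $L$. One can add $O(L+1)$ equations and new variables, one of them called $\varphi$, with the following properties. Values $\theta_i\in[0,1]$ extend to a solution of the new equations if and only if $f(\theta)\le1$. The extension is unique, it has $\varphi=f(\theta)$, and every new variable is an integer linear form in the $\theta_i$.*

**Proof:** By repeated doubling, create variables equal to $2^r\theta_i$ for all $r\ge1$ with $2^r\le a_i$. Starting from a copy of $o$, add one at a time the terms $2^r\theta_i$ specified by the binary digits of the $a_i$. Let $\varphi$ be the last partial sum. Every new variable is forced to a value between $0$ and $f(\theta)$, and $\varphi$ is forced to equal $f(\theta)$. So all of them lie in $[0,1]$ exactly when $f(\theta)\le1$. $\square$

To **impose** $f=g$ for two such forms, we apply Lemma 5 to both and equate the two resulting variables. We impose $f=1$ in the same way.

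### 4.2. Reduction from Linear Programming

**Theorem 2** *Let $A$ and $b$ be an integer matrix and vector of total bit length $L\ge1$. In logarithmic space one can construct a sparse instance with $n=O(L)$, together with an optimal basic solution $(x,y)$ of (LP), such that*

$$y\text{ has a fair lottery}\iff Az=b,\ z\ge0\ \text{ is feasible.}$$

*Every task is incomplete in this solution, and some assignment attains its value. Consequently, fair rounding is P-complete, even under these restrictions.*

**Proof:** Delete the zero columns of $A$ and the zero rows of $(A\mid b)$. The product of $1+|a|$ over all entries $a$ of $(A\mid b)$ is at most $2^L$. Therefore every row has $\ell_1$-norm at most $2^L$, and every square subdeterminant has absolute value at most $2^L$. By Cramer's rule, a feasible system has a solution with all $z_i\le2^L$.

Introduce a variable $\tau$ and impose $2^{2L}\tau=1$. Introduce a variable $\xi_i$ for each column of $A$. In each row of $A\xi-b\tau=0$, move the terms with negative coefficients to the right side and impose the resulting equality. This gives a triple system $\Phi$ with $O(L)$ equations.

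A solution of $\Phi$ gives the feasible point $z=\xi/\tau$. Conversely, take a feasible $z$ with all $z_i\le2^L$, and put $\tau=2^{-2L}$ and $\xi=\tau z$. These values are at most $2^{-L}$, so both sides of every row equality are at most $1$. By Lemma 5 the values extend to a solution of $\Phi$.

Now apply Theorem 1. Both $\Phi$ and $G^*(\Phi)$, with its basic solution, can be written out using a constant number of counters and pointers into the input. So logarithmic space suffices.

Linear feasibility is hard for P under logarithmic-space reductions [14], and hence so is fair rounding. By Lemma 1, linear optimization over $Q(G)$ is a weighted matching problem. The equivalence of optimization and separation [15] then gives a polynomial-time membership test for $Q(G)$. $\square$

### 4.3. Lengths of Fair Rotas

If some task is incomplete, a fair rota must have even length. Also, two fair rotas can be concatenated. These turn out to be the only general restrictions on the possible lengths.

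**Theorem 3** *Let $\Sigma$ be a set of positive integers that is closed under addition. There is a sparse instance, with an optimal basic solution in which every task is incomplete, whose fair rotas have exactly the lengths $2k$ with $k\in\Sigma$.*

*If $\Sigma$ is the set of positive multiples of $q\ge2$, one can take $n=O(\log q)$. In particular, a shortest fair rota can have length $2^{\Omega(n)}$.*

**Proof:** If $\Sigma$ is empty, apply Theorem 1 to a triple system with no solution.

Otherwise $\Sigma$ has finitely many generators $g_1,\dots,g_d$. For example, take the least element of $\Sigma$ in each residue class modulo $\min\Sigma$ that meets $\Sigma$. Let $\Phi$ impose

$$g_1\theta_1+\dots+g_d\theta_d=1.$$

The auxiliary variables are integer linear forms in the $\theta_i$. So $\Phi$ has a solution in multiples of $1/k$ exactly when $\sum_i g_ik_i=k$ has a solution in nonnegative integers. This is the condition $k\in\Sigma$, and Theorem 1 gives the first statement.

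For the second, take $d=1$ and $g_1=q$. By Lemma 5, the system has $O(\log q)$ equations. $\square$

## 5. Description of the Completion Polytope

### 5.1. Slices

A **rational packing polytope** is a set

$$K=\{z\in\mathbb R^d: z\ge0,\ Az\le b\},$$

where $A$ is a nonnegative integer matrix with no zero column and $b$ is a positive integer vector.

**Theorem 4** *Let $K$ be such a polytope, let $L$ be the bit length of $(A\mid b)$, and put $B=\max_r b_r$. There is a sparse instance $G$ with $n=O(L)$ and with $d$ distinguished tasks, listed last, such that*

$$\Big\{z\in\mathbb R^d:\big(\tfrac12,\dots,\tfrac12,z\big)\in Q(G)\Big\}=\frac1{2B}\,K. \tag{7}$$

**Proof:** Take variables $\tau,\theta_1,\dots,\theta_d$, and a slack variable $\eta_r$ for each row $A_r$. Impose

$$B\tau=1,\qquad A_r\theta+\eta_r=b_r\tau\quad\text{for every }r.$$

Add new variables $\zeta_i$ with the equations $\theta_i+o+(1-\zeta_i)=1$. Each $\zeta_i$ occurs once. Let $\Phi$ be this system and put $D=\{\zeta_1,\dots,\zeta_d\}$.

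We have $K\subseteq[0,B]^d$ and $b_r/B\le1$ for all $r$. By Lemma 5, the vectors $\zeta$ arising from solutions of $\Phi$ are therefore exactly the points of $K/B$.

Let $G=G(\Phi,D)$, with the output tasks distinguished. Lemma 4 shows that the left side of (7) contains the right side. If $z$ belongs to the left side, Lemma 3 gives $0\le z\le\zeta/2$ for some $\zeta\in K/B$. Since $A$ is nonnegative, $z\in K/(2B)$. $\square$

### 5.2. Facet Coefficients

In the rest of this section every task has at least two eligible agents. Then $Q(G)$ contains the origin and the unit vectors, so it is full-dimensional. Each facet has a unique inequality $c\cdot y\le\beta$ in which the entries of $c$ are integers with greatest common divisor $1$. We call $c$ its **normal**.

For the upper bound below we use the following standard consequence of Edmonds' theorem and uncrossing ([16]; see also [17]). Here $\delta(U)$ is the set of edges leaving $U$. A family is laminar if any two of its members are disjoint or nested.

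**Fact.** Let $F$ be a nonempty face of a perfect matching polytope, and let $E_0$ be the set of edges whose coordinates vanish on $F$. There is a laminar family $\mathcal L$ of odd vertex sets, containing all singletons, such that the affine hull of $F$ is given by

$$w(e)=0\quad(e\in E_0),\qquad w(\delta(U))=1\quad(U\in\mathcal L).$$

**Theorem 5**

1. *Let $a_1,\dots,a_d$ be positive integers of bit length $L$. There is a sparse instance with $n=O(L)$ such that some facet normal of $Q(G)$, restricted to $d$ of the tasks, is a positive multiple of $(a_1,\dots,a_d)$.*
2. *In every instance whose tasks each have at least two eligible agents, all entries of all facet normals have absolute value at most $4\cdot6^{4n}$.*

*Thus the largest entry of a facet normal, over these instances of size $n$, is $2^{\Theta(n)}$.*

**Proof:** *Part 1.* Apply Theorem 4 to $K=\{z\ge0:a\cdot z\le1\}$. In the facet inequalities of $Q(G)$, substitute $\frac12$ for every coordinate that is not distinguished. The resulting inequalities describe the simplex $\{z\ge0:a\cdot z\le\frac12\}$. This simplex is full-dimensional, so one of them is a positive multiple of its facet inequality $a\cdot z\le\frac12$.

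*Part 2.* Let $c$ be the normal of a facet. The graph $H(G)$ has $\nu\le4n$ vertices. Under the map of Lemma 1, the preimage of the facet is a face $F$ of the perfect matching polytope of $H(G)$. Take $E_0$ and $\mathcal L$ from the Fact. Laminarity gives $|\mathcal L|\le2\nu$.

If some $e_j$ lies in $E_0$, the facet is $y_j\le1$ and there is nothing to prove. Assume that none does.

A vector $c'$ is a real multiple of $c$ exactly when $\sum_jc'_jw(e_j)$ is constant on $F$. By the Fact, this holds exactly when there are numbers $\pi_U$, $U\in\mathcal L$, such that every edge $e\notin E_0$ satisfies

$$\sum_{U\in\mathcal L:\ e\in\delta(U)}\pi_U=\begin{cases}c'_j&\text{if }e=e_j\text{ for some }j,\\0&\text{otherwise.}\end{cases} \tag{8}$$

Make the invertible substitution $\rho_U=\sum_{U'\in\mathcal L,\,U'\supseteq U}\pi_{U'}$. For $e=uv$, the left side of (8) becomes

$$\rho_{\{u\}}+\rho_{\{v\}}-2\rho_W, \tag{9}$$

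where $W$ is the smallest member of $\mathcal L$ containing both $u$ and $v$. The last term is absent if there is no such member.

The equations (8) for edges other than the $e_j$ form a homogeneous system in at most $2\nu$ unknowns. By (9), its rows have Euclidean length at most $\sqrt6$. By Cramer's rule and Hadamard's inequality, its solution space is spanned by integer vectors with entries of absolute value at most $6^{\nu}$.

Some solution produces $c'=c$, so one of these spanning vectors produces a nonzero $c'$. This $c'$ is integral and proportional to $c$, hence a nonzero integer multiple of $c$. By (9), its entries have absolute value at most $4\cdot6^\nu$. The same bound follows for $c$.

Finally, Part 1 with $a=(1,2^t)$ gives a normal with an entry of at least $2^t$ and $n=O(t)$. Isolated agents can be added to reach any larger $n$. $\square$

### 5.3. Two Consequences

The **dominant** of a polytope is its sum with the nonnegative orthant.

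**Corollary 1** *Let $a_1,\dots,a_d$ be positive integers of bit length $L$. There is a graph with $O(L)$ vertices and edges whose perfect matching dominant has a facet with coefficients on $d$ of the edges equal to a positive multiple of $(a_1,\dots,a_d)$.*

**Proof:** Take the instance $G$ and the facet $c\cdot y\le\beta$ from Part 1 of Theorem 5. We first check that $c\ge0$. Lowering a coordinate to zero keeps a point in $Q(G)$. So if $c_j<0$, the facet lies in the hyperplane $y_j=0$ and must be $-y_j\le0$. This is impossible because $c$ has a positive entry.

By Lemma 1, the inequality

$$\sum_jc_jw(e_j)\ge\sum_jc_j-\beta$$

is therefore valid for the perfect matching dominant of $H(G)$. The face it defines contains $|\mathcal J|$ points whose projections to the edges $e_j$ are affinely independent. The face is also closed under increasing the coordinate of any other edge. Hence it has codimension one. Since $G$ is sparse, $H(G)$ has $O(L)$ vertices and edges. $\square$

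A **round of Chvátal–Gomory cuts** adds to a polytope all inequalities $c\cdot y\le\lfloor\beta\rfloor$ for which $c$ is integral and $c\cdot y\le\beta$ is valid.

In the variables $(x,y)$, one round turns the feasible region of (LP) into its integer hull. This follows from the theorem of Edmonds and Johnson [18], because the absolute values in each column of (2) and (3) sum to at most $2$. In the variables $y$ alone, no relaxation with small coefficients behaves this well on all instances.

**Corollary 2** *For every positive integer $t$ there is a sparse instance with $n=O(t)$ and the following property. Let $R=\{y:Cy\le g\}$ be any polytope with integer hull $Q(G)$, where $C$ and $g$ are integral and the entries of $C$ have absolute value at most $\Delta$. Then at least*

$$\frac{t-\log_2\Delta}{\log_2n}$$

*rounds of Chvátal–Gomory cuts are needed to obtain $Q(G)$ from $R$.*

**Proof:** Take the instance of Theorem 5 for $a=(1,2^t)$.

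By linear programming duality, the strongest cut with a given left side has the form $\lambda Cy\le\lfloor\lambda g\rfloor$, where $\lambda\ge0$ has at most $n$ nonzero entries. This cut is implied by $Cy\le g$ together with the cut obtained from the fractional part of $\lambda$. So after one round the polytope has an integral description whose left-side coefficients have absolute value at most $n\Delta$. After $r$ rounds the bound is $n^r\Delta$.

Every integral description of $Q(G)$ has a left-side coefficient of at least $2^t$. Reaching $Q(G)$ thus requires $n^r\Delta\ge2^t$. $\square$

In particular, $\Omega(n/\log n)$ rounds can be necessary even if we start with all valid inequalities whose integer coefficients are bounded by a fixed polynomial in $n$.

## 6. Future Directions

The following questions remain open.

- When a half-integral vector has a fair lottery, Carathéodory's theorem and Cramer's rule give a fair rota of length $n^{O(n)}$. Theorem 3 gives the worst-case lower bound $2^{\Omega(n)}$. Which order is correct?
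- Our instances allow each agent to be eligible for four tasks. Does fair rounding remain P-complete when this number is three, or two?
- Can the factor $\log n$ be removed from the lower bound in Corollary 2?
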